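\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\normal{{\sf N}}
\def\id{{\rm I}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\ba{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\bc{{\boldsymbol c}}
\def\bd{{\boldsymbol d}}
\def\be{{\boldsymbol e}}
\def\bg{{\boldsymbol g}}
\def\bh{{\boldsymbol h}}
\def\bm{{\boldsymbol m}}
\def\bp{{\boldsymbol p}}
\def\bq{{\boldsymbol q}}
\def\bs{{\boldsymbol s}}
\def\bt{{\boldsymbol t}}
\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\bxi{{\boldsymbol\xi}}
\def\one{{\boldsymbol 1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
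\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Learning Combinations of Sigmoids\\ at Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many noisy observations are needed to recover, to accuracy $\delta$, the $k$ parameter vectors of a linear combination of sigmoids in $\reals^d$. Let $N$ be the noise-to-signal ratio of a single unit, and let $\kappa$ bound the smallest singular value of the parameter matrix from below. With a value oracle, we recover all the vectors in polynomial time from $O(Nd\log(1/\delta))+\tilde O(N(k+1/\kappa))$ calls, and we prove that $\Omega(Nd\log(1/\delta)+N/\kappa)$ calls are necessary. To leading order, $k$ units therefore cost no more than one. With Gaussian covariates, we show that the sample complexity is $\Theta(N(d\kappa^{-2}+k\kappa^{-4})\delta^{-2})$ once $\delta$ is below a threshold that does not depend on $d$, and we attain this rate in polynomial time.
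\end{abstract}

\section{Introduction}

A regression function built from a few hidden units is the simplest setting in which to ask what it costs to learn a representation. Several algorithms are now known to recover such units from polynomially many observations. Much less is known about the true cost. In particular, every observation mixes the contributions of all the units, and it is not clear whether a learner must pay for them one at a time.

We study the model of \citet{IM17}. A response $y\in[-M,M]$ depends on covariates $\bx\in\reals^d$ through
\begin{align}
\E\{y\,|\,\bx\}\equiv r(\bx)=\textstyle\sum_{\ell=1}^k u_\ell\, f(\<\bw^\ell,\bx\>),\qquad f(t)=\tanh(\beta t).\label{eq:model}
\end{align}
The weights satisfy $|u_\ell|\ge u_0$, and the unit vectors $\bw^\ell$ form a matrix with smallest singular value at least $\kappa$. We want every $\bw^\ell$ to accuracy $\delta$. The natural unit of cost is
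\[
N\equiv M^2/u_0^2,
\]
which is the order of the number of observations needed to notice that one hidden unit has changed sign. Theorem~1 of \citet{IM17} shows that gradients of $r$, estimated at random points, cluster around the $\bw^\ell$, apart from a small spurious set. For fixed $\beta$, it uses $\tilde O(Ndk^4/(\kappa u_0^2\delta^4))$ calls to a value oracle, or a number of Gaussian samples that is exponential in $d$. We improve both parts of this theorem under the same assumptions.
\begin{itemize}
\item With a \emph{value oracle}, $O(Nd\log(1/\delta))+\tilde O(N(k+1/\kappa))$ calls suffice to return exactly $k$ accurate vectors (Theorem~\ref{thm:oracle}). Every algorithm needs $\Omega(Nd\log(1/\delta)+N/\kappa)$ calls (Theorem~\ref{thm:oraclelow}). The leading term is optimal up to an absolute constant, and the whole bound is optimal up to a polylogarithmic factor that involves neither $d$ nor $\delta$.
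\item With \emph{Gaussian covariates} and small $\delta$, the sample complexity is of order $N(d\kappa^{-2}+k\kappa^{-4})\delta^{-2}$, with no logarithmic gap (Theorems~\ref{thm:gauss} and~\ref{thm:gausslow}).
\end{itemize}

The oracle algorithm rests on the following observation. If we know a basis dual to the $\bw^\ell$, we can set the inputs of the $k$ hidden units independently. Randomizing these inputs lets each response inform us about all $k$ units at once. Most of the work goes into finding such a basis with $\tilde O(N(k+1/\kappa))$ calls, even though it is specified by about $k^2$ numbers.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} gives the assumptions and the algorithm, and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} derives Theorem~\ref{thm:oracle} from a sequence of lemmas. The appendices prove these lemmas and the other three theorems.

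\section{Related Work}\label{sec:related}

Locating hidden hyperplanes by searching along lines goes back to \citet{Baum91}. The idea underlies later methods for extracting ReLU networks from queries \citep{CJM20,CKM21}. \citet{FVD18} identify sums of smooth ridge functions from finite differences. These works rely on exact or very accurate function values, and they do not determine the cost of stochastic noise. With noise, a single halfspace can be learned from about $d\log(1/\delta)$ queries \citep{CHK17}. Even if each of our units could be isolated for free, running such a method on one unit at a time would cost $Nkd\log(1/\delta)$ calls, which is $k$ times our leading term.

Apart from \citet{IM17}, the closest result we know with noise and many units is that of \citet{GMP20}. They consider a uniform mixture of $k$ halfspaces with $s$-sparse normals, each of which has a coordinate that no other uses. Once the supports are found, they saturate all classifiers but one and recover the normals from $\tilde O(k^3s/\delta)$ queries. For such mixtures $N=k^2$, and our leading term is $O(k^2d\log(1/\delta))$. We need no condition on supports. On the other hand, we do not exploit sparsity, and we use more rounds of adaptivity.

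Under Gaussian covariates, \citet{IM17} remove the exponential dependence on $d$ for mixtures by using the subspace estimate of \citet{SIM14}, but their bound remains exponential in $k$. Tensor methods give polynomial bounds \citep{JSA15}. \citet{ZSJBD17} and \citet{FCL20} combine them with gradient descent to obtain a sample size nearly linear in $d$. For noisy labels and equal weights, the Frobenius error bound of \citet{FCL20} is $k^{9/4}\sqrt{d\log n/n}$ times a conditioning factor, which can be exponential in $k$. We are not aware of earlier matching bounds in terms of $k$ and $\kappa$. If the vectors are only pairwise separated, the Gaussian problem changes character: for mixtures of halfspaces, \citet{CDV22} give superpolynomial algorithms and \citet{DKS23} give statistical query lower bounds.

Several of our tools are borrowed. Measuring many effects at once with a design of signs is the principle of weighing designs \citep{Hotelling44} and of simultaneous perturbation \citep{Spall92}. The backtracking walk in Lemma~\ref{lem:search} is that of \citet{FRPU94}. Halving an error by one-bit measurements centered at the current estimate follows \citet{BFNPW17}. Querying far from the origin, and estimating gradients there through Stein's identity, come from \citet{IM17}. The Gaussian algorithm uses the third Hermite moment as in \citet{JSA15}, reduces dimension before decomposing it as in \citet{ZSJBD17}, relies on the stability theorem of \citet{BCMV14}, and ends with a one-step correction in the manner of Le Cam.

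\section{Modeling Assumptions and Learning Algorithm}\label{sec:method}

\subsection{Modeling Assumptions}

Since $f$ is odd, the pairs $(u_\ell,\bw^\ell)$ and $(-u_\ell,-\bw^\ell)$ define the same unit. We fix the orientation by taking $u_\ell>0$, which loses no generality. We assume
\[
\|\bw^\ell\|=1,\qquad u_\ell\ge u_0>0,\qquad |y|\le M,\qquad \sigma_{\min}([\bw^1|\cdots|\bw^k])\ge\kappa>0,
\]
where $k\le d$ and $\|\cdot\|$ is the Euclidean or operator norm. The learner knows $k,u_0,M,\kappa$ and $\beta$. By linear independence we can send all the $\<\bw^\ell,\bx\>$ to $+\infty$ together. This gives the first of two facts that we use throughout:
\begin{align}
ku_0\le\textstyle\sum_\ell u_\ell\le M,\qquad\quad \dist\big(\bw^\ell,\linspan\{\bw^j:j\ne\ell\}\big)\ge\kappa.\label{eq:basic}
\end{align}
A list of $k$ vectors is \emph{$\delta$-accurate} if it can be ordered so that its $\ell$-th member is within $\delta$ of $\bw^\ell$ for all $\ell\in[k]$. There are two modes of access.
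\begin{itemize}
\item \textbf{Value Oracle Model.} The learner chooses any $\bx\in\reals^d$, possibly adaptively, and receives a fresh response $y\in[-M,M]$ with mean $r(\bx)$.
\item \textbf{Gaussian Covariates Model.} The learner receives independent pairs $(\bx,y)$ satisfying \eqref{eq:model}, with $\bx\sim\normal(0,\id_d)$.
\end{itemize}
Running time counts arithmetic operations on real numbers. The letters $C,c$ denote positive absolute constants, and $C_\beta,c_\beta$ denote positive constants that depend only on $\beta$.

\subsection{Intuition Behind the Approach}

Far from the origin, $r$ is close to the piecewise constant function
\begin{align}
r_\infty(\bx)=\textstyle\sum_\ell \bar u_\ell\sgn\<\bv^\ell,\bx\>,\qquad \bv^\ell\equiv\bw^\ell/\<\bw^\ell,\bh\>,\qquad \bar u_\ell\equiv u_\ell\sgn\<\bw^\ell,\bh\>.\label{eq:limit}
\end{align}
Here $\bh$ is a random vector that fixes the normalization $\<\bv^\ell,\bh\>=1$. Along a line $t\mapsto\bxi-t\bh$, unit $\ell$ produces a jump at $t=\<\bv^\ell,\bxi\>$. Two difficulties arise.

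First, nearby jumps may cancel. Jumps can be about $\kappa/k^2$ apart, and a grid that fine is too expensive. We therefore start with intervals of length $\kappa$ and subdivide only where the function visibly varies. This works because, given the other jumps, the position of any one jump is still random at scale $\kappa$, and very few positions allow it to be hidden.

Second, we want to measure all the units together, which requires a dual basis. If the $\bv^\ell$ are known along $s$ generic directions, we can control any $s$ units independently while the others stay saturated. One new direction then costs $\lceil k/s\rceil$ searches, so $s$ new directions cost about $k$ searches. The number of known directions can thus be doubled repeatedly at a constant price, and about $k\log k$ searches yield a dual basis.

\subsection{Gradient Estimation}\label{sec:gradest}

Suppose that $\<\bv^\ell,\ba^j\>$ is close to $1$ for $\ell=j$ and close to $0$ otherwise. Both of our estimators draw fresh, independent, uniform signs $\sigma_1,\dots,\sigma_k$ for each call.
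\begin{itemize}
\item \textbf{Simultaneous differences.} Given intervals $I_1,\dots,I_k$, let $t_j$ be the left or right endpoint of $I_j$ according to $\sigma_j$, and query a large multiple of $\bg-\sum_jt_j\ba^j$. The average of $y\sigma_\ell$ reveals whether $\<\bv^\ell,\bg\>\in I_\ell$.
\item \textbf{Masked gradients.} Given estimates $\hat\bv^j$ with error at most $\rho_j$, draw $(\bg,\gamma)\sim\normal(0,\id_{d+1})$ and query a large multiple of
\begin{align}
\bx=\bg+\sum_{j=1}^k\big(\rho_jt_j-\<\hat\bv^j,\bg\>\big)\ba^j,\qquad t_j=\begin{cases}\gamma&\text{if }\sigma_j=+1,\\ Q&\text{if }\sigma_j=-1,\end{cases}\label{eq:mask}
\end{align}
where $Q$ is large. Unit $j$ is then either centered at its estimated hyperplane or saturated. The average of $y\sigma_\ell(\bg,\gamma)$ is nearly proportional to $((\bv^\ell-\hat\bv^\ell)/\rho_\ell,1)$.
\end{itemize}
In both cases the same responses serve every $\ell$. The variance does not increase as a result, since $|y|\le M$ however many units are active.

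\subsection{Recovery Algorithm}

Algorithm~\ref{alg:main} lists the four stages. Their parameters are fixed in Section~\ref{sec:param}, and each stage is specified fully in the proof of the corresponding lemma.

\begin{algorithm}[ht]
\caption{\textsc{JointRecovery}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \emph{Detect.} Find jumps along random lines, and measure each one in two common directions $\bg_0,\bg_1$. Use $\bg_0$ to match jumps that come from the same unit.
\STATE \emph{Double.} For $s=1,2,4,\dots$, use the measurements along $\bg_1,\dots,\bg_s$ to measure along $\bg_{s+1},\dots,\bg_{2s}$, in batches of $s$ units. Form dual vectors $\ba^1,\dots,\ba^k$.
\STATE \emph{Sharpen.} Reduce the products $\<\bv^\ell,\ba^j\>$, $\ell\ne j$, by a Newton-type iteration.
\STATE \emph{Recover.} Estimate all the $\bv^\ell$ together, and return them normalized and oriented.
\end{algorithmic}
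\end{algorithm}

\section{Main Results}\label{sec:results}

\subsection{Value Oracle Model}

\begin{theorem}\label{thm:oracle}
Let $\delta,\eta\in(0,1/2]$. With probability at least $1-\eta$, \textsc{JointRecovery} returns a $\delta$-accurate list. It makes at most
\[
C\,\frac{M^2}{u_0^2}\left[d\log\frac1\delta+\Big(k+\frac1\kappa\Big)\log^5\frac{M}{u_0\kappa\eta}\right]
\]
oracle calls, and its running time is polynomial in this number.
\end{theorem}

\begin{theorem}\label{thm:oraclelow}
Let $2\le k\le d$, $\kappa\le1/2$, $\delta\le1/50$ and $M\ge2ku_0$. Suppose an algorithm makes at most $n$ calls and returns a $\delta$-accurate list with probability at least $0.9$ on every instance. Then
\[
n\ge c\,\frac{M^2}{u_0^2}\left[d\log\frac1\delta+\frac1\kappa\right].
\]
This holds even if all the weights are known to equal $u_0$.
\end{theorem}

Some comments are in order. Take $\eta=0.1$. The two bounds agree up to an absolute constant whenever the first term of Theorem~\ref{thm:oracle} dominates, for example when $d$ is large or $\delta$ is small. Since $k\le d$, they always agree up to the factor $\log^5(M/(u_0\kappa\eta))$, which we do not remove. The condition $M\ge 2ku_0$ is within a factor two of what \eqref{eq:basic} forces. Poor conditioning has only an additive cost: $1/\kappa$ multiplies neither $d$ nor $\log(1/\delta)$.

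The proof of Theorem~\ref{thm:oracle} uses only that $f$ is odd, $|f|\le1$, and $|f(t)-\sgn t|\le2e^{-2\beta|t|}$. It therefore covers combinations of halfspaces as well.

The logarithmic dependence on $1/\delta$ relies on the freedom to query far from the origin. We scale queries by a factor $R$ with $\log(\beta R)=O(\log(d/\delta)+\log^2(M/(u_0\kappa\eta)))$. Some such growth is unavoidable. By \eqref{eq:kl} below, distinguishing two values of $\bw^1$ at distance $3\delta$ with queries of norm at most $R$ takes $cN/(\beta R\delta)^2$ calls.

\subsection{Gaussian Covariates with Dimensionality Reduction}

\begin{theorem}\label{thm:gauss}
Let $\delta\in(0,1/2]$. In the Gaussian Covariates model, there is an algorithm that returns a $\delta$-accurate list with probability at least $0.9$ from
\[
n=C_\beta\left[\frac{M^2}{u_0^2\delta^2}\Big(\frac d{\kappa^2}+\frac k{\kappa^4}\Big)+d\Big(\frac{M}{u_0\kappa}\Big)^{C}\right]
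\]
samples, in time polynomial in $n$.
\end{theorem}

\begin{theorem}\label{thm:gausslow}
Let $3\le k<d$, $\kappa\le1$, $\delta\le\kappa/50$ and $M\ge2ku_0$. An estimator that is $\delta$-accurate with probability at least $0.9$ on every instance of the Gaussian Covariates model needs
\[
n\ge c_\beta\,\frac{M^2}{u_0^2\delta^2}\Big(\frac d{\kappa^2}+\frac k{\kappa^4}\Big)
\]
samples. This holds even if all the weights are known to equal $u_0$.
\end{theorem}

These bounds match as soon as $\delta^2\le(u_0\kappa/M)^{C}$, whatever the dimension. For larger $\delta$, Theorem~\ref{thm:gauss} is still linear in $d$ and polynomial in the other parameters, but we do not claim that it is optimal. The term $d/\kappa^2$ is the cost of finding the span of the parameter vectors, and $k/\kappa^4$ is the cost of locating them inside it.

\section{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof}

The lemmas of this section are proved in Appendices~\ref{app:tools} and~\ref{app:stages}.

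\subsection{Parameters and General Position}\label{sec:param}

Set
\[
P=\frac{C_0M}{u_0\kappa\eta},\qquad L=\log P,\qquad Q=P^{C_2},
\]
and let $D$ be the least power of two that is at least $\max\{k,C_1L\}$. The absolute constants are chosen large in the order $C_1,C_2,C_0$, and no implied constant depends on $C_0$. By \eqref{eq:basic}, $k$ and $1/\kappa$ are at most $P$. Define the tolerances
\[
\eps_D=Q^{-12},\qquad \eps_s=Q^{-13}\eps_{2s}\quad(s=D/2,\dots,2,1),\qquad \alpha_*=\Big(\frac{\delta}{dQ}\Big)^{10},\qquad \mu=\eps_1\alpha_*^2 .
\]
Since $\log D=O(L)$, we have $\log(1/\eps_1)=O(L^2)$.

The algorithm draws $\bh,\bg_0,\dots,\bg_D\sim\normal(0,\id_d)$. For each $\Lambda\in[P^{-2},2P^2]$ that is an integer power of two, it also draws $\lceil3L\rceil$ \emph{base points} $\bxi\sim\normal(0,\Lambda^{-2}\id_d)$. All these vectors are independent. Define $\bv^\ell,\bar u_\ell$ by \eqref{eq:limit}, and put $z_{\ell i}=\<\bv^\ell,\bg_i\>$. We label the units in increasing order of $z_{\ell0}$.

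For $s=1,2,4,\dots,D$, cut $[k]$ into $\lceil k/s\rceil$ consecutive blocks of size at most $s$, which we call \emph{$s$-batches}. For a batch $B$, let
\[
G_B=[\bg_1|\cdots|\bg_{|B|}],\qquad Z_B=(z_{\ell i})_{\ell\in B,\,1\le i\le|B|},\qquad A_B=G_BZ_B^{-1}.
\]
The columns of $A_B$ are dual to $\{\bv^\ell\}_{\ell\in B}$. Hence $\bh-A_B\one$, where $\one$ is the all-ones vector, lies on the hyperplane of every unit in $B$.

\begin{lemma}[General Position]\label{lem:generic}
With probability $1-O(1/P)$, the following hold for all $\ell\in[k]$.
\begin{itemize}
\item[\rm(G1)] $P^{-2}\le\|\bv^\ell\|\le P^2$, \ $\sum_{i=0}^Dz_{\ell i}^2\le Q^2$, \ and \ $\frac12\|\bv^\ell\|^2\le\frac1D\sum_{i=1}^Dz_{\ell i}^2\le2\|\bv^\ell\|^2$.
\item[\rm(G2)] $|\<\bv^\ell-\bv^j,\bx\>|\ge1/Q$ whenever $j\ne\ell$ and $\bx$ is $\bg_0$ or a base point.
\item[\rm(G3)] For every batch $B$, $\|Z_B^{-1}\|\le Q$, and $|\<\bv^\ell,\bh-A_B\one\>|\ge1/Q$ if $\ell\notin B$.
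\end{itemize}
\end{lemma}

To \emph{probe} $\bx$ means to call the oracle at $R\bx$, where $R=P^2L/(\beta\mu)$. Under (G1),
\begin{align}
|\<\bv^\ell,\bx\>|\ge\mu\quad\Longrightarrow\quad\big|u_\ell f(\<\bw^\ell,R\bx\>)-\bar u_\ell\sgn\<\bv^\ell,\bx\>\big|\le2u_\ell P^{-2}.\label{eq:saturate}
\end{align}
If this holds for all $\ell$, the mean of the probe is within $2MP^{-2}\le u_0/100$ of $r_\infty(\bx)$.

We say that a stage succeeds \emph{with high probability} if there is probability $O(1/P)$ that it fails while (G1)--(G3) hold and all earlier stages succeed.

\subsection{Simultaneous Search}

The next lemma runs any number of noisy binary searches for the price of one.

\begin{lemma}[Simultaneous Search]\label{lem:search}
Assume {\rm(G1)}. Let $B\subseteq[k]$, let $0<\eps\le p\le1/2$, and let $\bx(\cdot):\reals^B\to\reals^d$ be a known affine map. Suppose there are unknown $\theta_\ell\in[-1,1]$ and $\lambda_\ell\ge\mu/\eps$ such that, for all $\bt\in[-3,3]^B$,
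\begin{align}
\big|\<\bv^\ell,\bx(\bt)\>-\lambda_\ell(\theta_\ell-t_\ell)\big|\le\lambda_\ell\eps\quad(\ell\in B),\qquad\quad|\<\bv^\ell,\bx(\bt)\>|\ge\mu\quad(\ell\notin B).\label{eq:search}
\end{align}
Then $O(N\log(1/\eps))$ probes yield $\hat\theta_\ell\in[-3,3]$ such that, with probability at least $1-9|B|p$, we have $|\hat\theta_\ell-\theta_\ell|\le\eps/p$ for all $\ell\in B$.
\end{lemma}

\subsection{Constructing a Dual Basis}

\begin{lemma}[Detection]\label{lem:detect}
With high probability, $O(N(k+1/\kappa)L^5)$ probes yield, for every $\ell$, the sign of $\bar u_\ell$ and an estimate of $z_{\ell1}$ with error at most $\eps_1$.
\end{lemma}

We call $\ba^1,\dots,\ba^k$ an \emph{$\alpha$-dual basis} if $\<\bv^\ell,\ba^\ell\>\in[1/2,2]$ and $|\<\bv^\ell,\ba^j\>|\le\alpha$ for all $\ell$ and all $j\ne\ell$.

\begin{lemma}[Doubling]\label{lem:double}
With high probability, $O(NkL^3)$ further probes yield numbers $\nu_\ell\in[\|\bv^\ell\|/2,\,2\|\bv^\ell\|]$ and a $Q^{-4}$-dual basis with $|\<\bv^\ell,\ba^\ell\>-1|\le Q^{-4}$ for all $\ell$.
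\end{lemma}

\begin{lemma}[Sharpening]\label{lem:sharpen}
With high probability, $O(Nk\log(dP/\delta))$ further probes yield an $\alpha_*$-dual basis.
\end{lemma}

\subsection{Recovering the Parameter Vectors}

Given the basis of Lemma~\ref{lem:sharpen}, let $\bar\bv^\ell=\bv^\ell/\<\bv^\ell,\ba^\ell\>$. Then $\bw^\ell=\sgn(\bar u_\ell)\,\bar\bv^\ell/\|\bar\bv^\ell\|$.

\begin{lemma}[Recovery]\label{lem:recover}
With high probability, $O(Nd\log(1/\delta)+NL^2)$ further probes yield vectors $\hat\bv^\ell$ with $\|\hat\bv^\ell-\bar\bv^\ell\|\le\delta\|\bar\bv^\ell\|/2$ for all $\ell$.
\end{lemma}

The algorithm returns the vectors $\sgn(\bar u_\ell)\hat\bv^\ell/\|\hat\bv^\ell\|$. They are $\delta$-accurate, by the elementary inequality
\begin{align}
\big\|\ba/\|\ba\|-\bb/\|\bb\|\big\|\le2\|\ba-\bb\|/\|\bb\|.\label{eq:normalize}
\end{align}
The total failure probability is $O(1/P)$, which is at most $\eta$ when $C_0$ is large. Since $k\log d\le k\log k+d$, the four stages together use $O(N[d\log(1/\delta)+(k+1/\kappa)L^5])$ probes. The computation consists of averaging, sorting, and linear algebra on matrices with at most $d$ rows and columns. \qed

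\appendix

\section{General Position and Simultaneous Search}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:generic}}

A Gaussian variable with standard deviation $\sigma$, and any mean, falls in $[-t,t]$ with probability at most $t/\sigma$. We use this repeatedly.

We have $\|\bv^\ell\|=1/|\<\bw^\ell,\bh\>|$, so the norm bounds in (G1) fail with probability $O(k/P^2)$. Fix $\bh$ for which they hold. By Chebyshev's inequality, all $|z_{\ell0}|\le P^3$ except with probability $k/P^2$. By the chi-square tail bound, the last part of (G1) fails with probability at most $2ke^{-cD}\le1/P$. On these events $\sum_{i=0}^Dz_{\ell i}^2\le CP^6$, which proves (G1).

By \eqref{eq:basic}, $\bv^\ell$ is at distance at least $\kappa\|\bv^\ell\|\ge P^{-3}$ from the span of the other $\bv^j$. Each of the $O(P^3)$ inner products in (G2) therefore has standard deviation at least $P^{-5}/2$. They all exceed $P^{-9}$ in absolute value with probability $1-O(1/P)$.

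For (G3), condition also on $\bg_0$, which fixes the labels and the $O(P)$ batches. Let $\bz_\ell=(z_{\ell1},\dots,z_{\ell D})$. Given all $\bz_j$ with $j\ne\ell$, the vector $\bz_\ell$ is Gaussian with covariance $\sigma^2\id_D$, where $\sigma\ge P^{-3}$. So each row of $Z_B$ is at distance at least $P^{-6}$ from the span of the other rows, except with probability $P^{-3}$. The reciprocals of these distances are the column norms of $Z_B^{-1}$, which gives $\|Z_B^{-1}\|\le P^7$.

Finally, let $\ell\notin B$ and $\bc=Z_B^{-1}\one$, so that $\<\bv^\ell,\bh-A_B\one\>=1-\sum_{i=1}^{|B|}z_{\ell i}c_i$. The vector $\bc$ is determined by the rows in $B$. If these rows have norm at most $CP^3$, then $Z_B\bc=\one$ forces $\|\bc\|\ge cP^{-3}$. The inner product then has conditional standard deviation at least $cP^{-6}$, and its absolute value is below $P^{-9}$ with probability $O(P^{-3})$. A union bound over the $O(P^2)$ pairs $(B,\ell)$ completes the proof. \qed

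\subsection{Proof of Lemma~\ref{lem:search}}

\emph{The grid.} Let $H=\lceil\log_2(4p/\eps)\rceil\ge2$, and draw $\omega$ uniformly from $[0,1]$. Bisect $[\omega-2,\omega+2]$ recursively to depth $H$. The resulting cells have length $\zeta=2^{2-H}\in(\eps/(2p),\eps/p]$. Since $1/\zeta$ is an integer, $\theta_\ell-\omega$ is uniform modulo $\zeta$. So $\theta_\ell$ is within $2\eps$ of a grid point with probability at most $8p$. Assume this happens for no $\ell\in B$.

By \eqref{eq:search}, the units outside $B$ have constant sign on the cube. If every $t_\ell$ is a grid point, then for $\ell\in B$ the number $\<\bv^\ell,\bx(\bt)\>$ has the sign of $\theta_\ell-t_\ell$ and absolute value at least $\lambda_\ell\eps\ge\mu$. By \eqref{eq:saturate}, a probe of $\bx(\bt)$ then has mean within $u_0/100$ of
\[
\text{const}+\textstyle\sum_{\ell\in B}\bar u_\ell\sgn(\theta_\ell-t_\ell).
\]

\emph{The test.} Let $I_\ell$, $\ell\in B$, be intervals with endpoints on the grid. For each probe draw independent signs $\sigma_\ell$. Take $t_\ell$ to be the left endpoint of $I_\ell$ if $\sigma_\ell=1$, and the right endpoint otherwise. Then $\E\{y\sigma_\ell\}$ is within $u_0/100$ of $\bar u_\ell$ if $\theta_\ell\in I_\ell$, and within $u_0/100$ of zero otherwise. Average $y\sigma_\ell$ over $\lceil200N\rceil$ probes, and declare $I_\ell$ positive if the average exceeds $u_0/2$ in absolute value. By Chebyshev's inequality, each declaration is wrong with probability at most $1/40$, conditionally on the past. This holds however the other intervals were chosen.

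\emph{The walk.} Below each leaf of the bisection tree, attach an infinite path of copies of that leaf. Each $\ell\in B$ has a token, which starts at the root. In one step, two tests examine the children of all the tokens' nodes. Each token moves to a positive child if it has one. Otherwise it moves to its parent, or stays if it is at the root.

The nodes containing $\theta_\ell$ form a ray. Let $\Phi$ be the depth of the node of this ray nearest to token $\ell$, minus the distance from the token to that node. A step changes $\Phi$ by at most one, and it increases $\Phi$ by one if the declarations for $\ell$ are correct. The conditional drift is thus at least $0.9$. After $T=\lceil2H+13\log(1/p)\rceil$ steps, the Azuma--Hoeffding inequality gives
\[
\prob\{\Phi<T/2\}\le e^{-0.08T}\le p .
\]
If $\Phi\ge H$, the token is on a copy of the cell that contains $\theta_\ell$. Return the midpoint of its interval. A union bound over $B$ gives the stated probability, and the number of probes is $2T\lceil200N\rceil=O(N\log(1/\eps))$. \qed

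\section{Proofs of the Lemmas on the Four Stages}\label{app:stages}

\subsection{Proof of Lemma~\ref{lem:detect}}

\emph{Searching a line.} Fix a base point $\bxi$, and write $\theta_\ell=\<\bv^\ell,\bxi\>$ and
\[
F(t)=r_\infty(\bxi-t\bh)=\textstyle\sum_\ell\bar u_\ell\sgn(\theta_\ell-t).
\]
Let $\tau_0\in(\kappa/2,\kappa]$ and $\tau_*\in(Q^{-2}/2,Q^{-2}]$ be powers of two. We use dyadic intervals of lengths $\tau_0,\tau_0/2,\dots,\tau_*$. Let $H=O(L)$ be the number of these levels, and let $m=12H$. The \emph{grid} of an interval consists of $m+1$ equally spaced points, including the endpoints. The \emph{oscillation} of the interval is the maximum minus the minimum of $F$ on its grid.

Begin by examining all intervals of length $\tau_0$ in $[-4,4]$. To examine an interval, estimate $F$ at each grid point by averaging $CNL$ probes. Retain the interval if the estimated oscillation exceeds $u_0/2$, and in that case examine its two halves at the next level. Abort if more than $k$ intervals are retained at one level. Over the $O(L^2)$ lines, this evaluates $O((1/\kappa+kL)L^3)=O(P^2)$ points and uses $O(N(1/\kappa+kL)L^4)$ probes.

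We need a simple inequality. Let $\varphi$ be a Gaussian density, and let $S\subset\reals$ occupy at most a fraction $q$ of every interval $[i\tau,(i+1)\tau]$, $i\in\mathbb Z$. Since $\varphi$ has total variation $2\|\varphi\|_\infty$,
\begin{align}
\int_S\varphi\le q\tau\sum_i\sup_{[i\tau,(i+1)\tau]}\varphi\le q\,(1+2\tau\|\varphi\|_\infty).\label{eq:thin}
\end{align}
Fix $\bh$ satisfying the norm bounds in (G1). All grid points lie in $(\tau_*/m)\mathbb Z$, and each $\theta_\ell$ has standard deviation at least $P^{-4}/2\ge\tau_*$. By \eqref{eq:thin}, $\theta_\ell$ is within $\mu$ of this lattice with probability at most $6m\mu/\tau_*\le1/Q$. So with high probability \eqref{eq:saturate} applies to all the probes on all the lines. By Hoeffding's inequality, with high probability all the estimates then have error at most $u_0/10$. On this event, an examined interval with oscillation at least $u_0$ is retained, and every retained interval contains some $\theta_\ell$. In particular, the search does not abort.

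\emph{Every unit is found.} Call unit $\ell$ \emph{exposed} on a line if $|\theta_\ell|<4$ and, at every level, the interval containing $\theta_\ell$ has oscillation at least $u_0$. In that case the interval of length $\tau_*$ containing $\theta_\ell$ is retained.

Take the scale $\Lambda$ with $\|\bv^\ell\|\le\Lambda<2\|\bv^\ell\|$. Then $\theta_\ell$ is centered with variance at most one, so $\prob\{|\theta_\ell|\ge4\}\le1/16$. Condition on all $\theta_j$ with $j\ne\ell$. By \eqref{eq:basic}, $\theta_\ell$ remains Gaussian with standard deviation at least $\kappa/2$, so its density is at most $1/\kappa$.

Fix an interval $I$, which its grid divides into $m$ cells. For $\theta_\ell\in I$, the values of $F$ on the grid depend only on the cell containing $\theta_\ell$. We claim that \emph{at most one cell gives oscillation below $u_0$}. Indeed, consider the functions $F$ arising from two different cells. Their difference is $0$ at the left endpoint of $I$, and it is $\pm2u_\ell$ at a grid point between the two cells. So their oscillations sum to at least $2u_0$, which proves the claim.

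By \eqref{eq:thin}, each level therefore fails with probability at most $3/m$. Unit $\ell$ is exposed with probability at least $1-1/16-3H/m\ge1/2$. There are $\lceil3L\rceil$ independent lines at this scale. Hence, with probability at least $1-kP^{-2}$, every unit is exposed on some line.

\emph{Matching jumps across lines.} By (G2), each retained interval of length $\tau_*$ contains exactly one $\theta_\ell$. The value of $F$ at its left endpoint minus the value at its right endpoint is $2\bar u_\ell$, which reveals $\sgn\bar u_\ell$. Let $t_0$ be its midpoint. For each $\bg\in\{0,\bg_0,\bg_1\}$, apply Lemma~\ref{lem:search} with $B=\{\ell\}$, $\eps=\eps_1/(4Q^2)$, $p=1/Q$ and
\[
\bx(t)=\bxi-t_0\bh+\tau_*\big(\bg/(2Q)-t\bh\big).
\]
This does not require knowing the label $\ell$. We have exactly $\<\bv^\ell,\bx(t)\>=\tau_*(\theta(\bg)-t)$, where
\[
\theta(\bg)=(\theta_\ell-t_0)/\tau_*+\<\bv^\ell,\bg\>/(2Q)\in[-1,1].
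\]
For $j\ne\ell$, (G1) and (G2) give $|\<\bv^j,\bx(t)\>|\ge1/Q-4\tau_*\ge\mu$. Also $\tau_*\eps\ge\mu$, so the lemma applies. Since $z_{\ell i}=2Q(\theta(\bg_i)-\theta(0))$, we obtain $z_{\ell0}$ and $z_{\ell1}$ with error at most $\eps_1$. There are $O(kL^2)$ such searches. They use $O(NkL^4)$ probes, and all succeed with probability $1-O(kL^2/Q)$.

By (G2), two retained intervals come from the same unit if and only if their estimates of $z_{\ell0}$ differ by at most $2\eps_1$. Sorting these estimates therefore removes duplicates and recovers the labels. \qed

\subsection{Proof of Lemma~\ref{lem:double}}

Suppose we know $z_{\ell i}$ with error at most $\eps_s$, for all $\ell$ and all $1\le i\le s$. Lemma~\ref{lem:detect} provides this for $s=1$. For an $s$-batch $B$, let $\hat Z_B$ be the estimate of $Z_B$, and let $\hat A_B=G_B\hat Z_B^{-1}$. We have $\|\hat Z_B-Z_B\|\le Q\eps_s$, so (G3) gives $\|\hat Z_B^{-1}-Z_B^{-1}\|\le2Q^3\eps_s$. Every $\bt\in[-3,3]^B$ has $\|\bt\|\le Q/2$. By (G1), for all $\ell\in[k]$,
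\begin{align}
|\<\bv^\ell,(\hat A_B-A_B)\bt\>|\le Q^5\eps_s,\qquad|\<\bv^\ell,A_B\bt\>|\le Q^3/2.\label{eq:dualerr}
\end{align}
If $s<D$, consider for each $s<i\le2s$ the map
\[
\bx(\bt)=\bh-\hat A_B\one+Q^{-5}\big(\bg_i/Q-\hat A_B\bt\big).
\]
Replacing $\hat A_B$ by $A_B$ changes each $\<\bv^\ell,\bx(\bt)\>$ by at most $2Q^5\eps_s\le 2Q^{-7}$. After this replacement, the inner product equals $Q^{-5}(z_{\ell i}/Q-t_\ell)$ for $\ell\in B$. For $\ell\notin B$, its absolute value is at least $Q^{-1}-Q^{-2}$, by (G3) and \eqref{eq:dualerr}. So Lemma~\ref{lem:search} applies with $\lambda_\ell=Q^{-5}$, $\theta_\ell=z_{\ell i}/Q$, $\eps=Q^{11}\eps_s$ and $p=1/Q$. It gives $z_{\ell i}$, for all $\ell\in B$, with error at most $Q^{13}\eps_s=\eps_{2s}$.

This phase takes $s\lceil k/s\rceil\le k+s$ searches. All phases together take at most $k\log_2D+D=O(kL)$ searches, each of $O(NL^2)$ probes. The total failure probability is at most $9kD/Q$.

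At $s=D$ the only batch is $[k]$. Let $\ba^1,\dots,\ba^k$ be the columns of $\hat A_{[k]}$. By \eqref{eq:dualerr}, the matrix $(\<\bv^\ell,\ba^j\>)$ is entrywise within $Q^{-7}$ of the identity. Let $\nu_\ell$ be the root mean square of the estimates of $z_{\ell1},\dots,z_{\ell D}$. It is within $\eps_D$ of the true root mean square, so (G1) gives the stated bounds. \qed

\subsection{Proof of Lemma~\ref{lem:sharpen}}

Suppose we hold an $\alpha$-dual basis with $\alpha_*<\alpha\le Q^{-4}$. For each $j$, take $B=[k]\setminus\{j\}$ and
\[
\bx_j(\bt)=\ba^j-2\alpha\textstyle\sum_{i\ne j}t_i\ba^i.
\]
For $\ell\in B$, put $\lambda_\ell=2\alpha\<\bv^\ell,\ba^\ell\>\in[\alpha,4\alpha]$ and $\theta_\ell=\<\bv^\ell,\ba^j\>/\lambda_\ell\in[-1,1]$. On the cube $[-3,3]^B$,
\[
|\<\bv^\ell,\bx_j(\bt)\>-\lambda_\ell(\theta_\ell-t_\ell)|\le6k\alpha^2,\qquad|\<\bv^j,\bx_j(\bt)-\ba^j\>|\le6k\alpha^2\le\alpha.
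\]
So Lemma~\ref{lem:search} applies with $\eps=6k\alpha$ and $p=\alpha^{1/4}$. Run all $k$ searches, and then replace each $\ba^j$ by the value of $\bx_j$ at the output of its search. The new off-diagonal products are at most
\[
4\alpha\cdot6k\alpha^{3/4}+6k\alpha^2\le30k\alpha^{7/4}\le\alpha^{3/2}
\]
in absolute value, and the diagonal products change by at most $\alpha$.

Start from $\alpha=Q^{-4}$, and repeat with $\alpha\leftarrow\alpha^{3/2}$ until $\alpha\le\alpha_*$. The diagonal products stay within $3Q^{-4}$ of one. The costs $O(Nk\log(1/\alpha))$ grow geometrically and sum to $O(Nk\log(1/\alpha_*))$. The failure probabilities $9k^2\alpha^{1/4}$ sum to $O(k^2/Q)$. \qed

\subsection{Proof of Lemma~\ref{lem:recover}}

We have $\<\bar\bv^\ell,\ba^\ell\>=1$, and $|\<\bar\bv^\ell,\ba^j\>|\le2\alpha_*$ for $j\ne\ell$. Also $\|\bar\bv^\ell\|$ lies in both $[1/Q,Q]$ and $[\nu_\ell/4,4\nu_\ell]$.

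\emph{Case 1: $d\le L$ or $\delta\le1/(dP)$.} For each coordinate vector $\be_i$, apply Lemma~\ref{lem:search} to $\bx(\bt)=\be_i/Q-\sum_jt_j\ba^j$. Its hypotheses hold with $B=[k]$, $\lambda_\ell=\<\bv^\ell,\ba^\ell\>$, $\theta_\ell=\<\bar\bv^\ell,\be_i\>/Q$, $\eps=Q\alpha_*$ and $p=1/(dQ)$. With probability at least $1-9k/Q$, we obtain every $\bar\bv^\ell$ with error at most $d^{3/2}Q^3\alpha_*\le\delta/(2Q)$. The cost is $O(Nd\log(dP/\delta))$, which in this case is $O(Nd\log(1/\delta)+NL^2)$.

\emph{Case 2: $d>L$ and $\delta>1/(dP)$.} Start from $\hat\bv^\ell=0$ and $\rho_\ell=4\nu_\ell$. We run $T=\lceil\log_2(32/\delta)\rceil$ rounds. Each round halves every $\rho_\ell$ and preserves the invariant
\[
\|\bd^\ell\|\le1,\qquad\text{where }\bd^\ell\equiv(\bar\bv^\ell-\hat\bv^\ell)/\rho_\ell .
\]
At the end, $\rho_\ell\le\delta\nu_\ell/8\le\delta\|\bar\bv^\ell\|/2$, as required. Throughout, $\delta/Q\le\rho_\ell\le Q$ and $\|\hat\bv^\ell\|\le Q$.

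A round consists of $CNd$ independent probes of the form \eqref{eq:mask}. For each of them,
\[
\<\bar\bv^\ell,\bx\>/\rho_\ell=Y_\ell+E_\ell,\qquad Y_\ell=\<\bd^\ell,\bg\>+t_\ell,\qquad \E|E_\ell|\le2k\alpha_*(Q^2+Q)Q/\delta\le Q^{-2},
\]
where $E_\ell$ collects the terms with $j\ne\ell$. Define $\psi_\ell=\sgn(\<\bd^\ell,\bg\>+\gamma)$ if $\sigma_\ell=1$, and $\psi_\ell=1$ otherwise. In the first case $Y_\ell$ is Gaussian with variance at least one. In the second it has mean $Q$ and variance at most one. In both cases $\prob\{\psi_\ell Y_\ell\le2/Q\}\le2/Q$. By Markov's inequality, $\prob\{|E_\ell|>1/Q\}\le1/Q$. Outside these two events, $\psi_\ell\<\bv^\ell,\bx\>\ge\rho_\ell/(2Q)\ge\mu$. Hence \eqref{eq:basic} and \eqref{eq:saturate} give
\begin{align}
\Big\|r(R\bx)-\textstyle\sum_j\bar u_j\psi_j\Big\|_{L^2}\le M\big(2P^{-2}+2\sqrt{3/Q}\big)\le u_0/50.\label{eq:ideal}
\end{align}

Write $X=(\bg,\gamma)$. For $j\ne\ell$, the sign $\sigma_\ell$ is independent of $(X,\psi_j)$. Also $\E\{X\sgn\<\bb,X\>\}=\sqrt{2/\pi}\,\bb/\|\bb\|$ for $\bb\neq 0$. Therefore
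\[
\E\Big\{\sigma_\ell X\textstyle\sum_j\bar u_j\psi_j\Big\}=\chi_\ell\,(\bd^\ell,1),\qquad\displaystyle\chi_\ell=\frac{\bar u_\ell}{\sqrt{2\pi(1+\|\bd^\ell\|^2)}},\qquad|\chi_\ell|\ge\frac{u_0}4.
\]
By \eqref{eq:ideal} and the Cauchy--Schwarz inequality, $\E\{y\sigma_\ell X\}$ is within $u_0/50$ of this vector.

Let $(\bm^\ell,m_\ell)\in\reals^d\times\reals$ be the empirical mean of $y\sigma_\ell X$. For a unit vector $\bb$, the variable $y\sigma_\ell\<\bb,X\>$ is dominated by $M|\<\bb,X\>|$, so it is sub-Gaussian with parameter $CM$. Take a union bound over a $\frac12$-net of the sphere, of size at most $5^{d+1}$. It shows that the empirical mean is within $u_0/50$ of its expectation with probability at least $1-e^{-5d}$. On this event $(\bm^\ell,m_\ell)$ is within $u_0/25$ of $\chi_\ell(\bd^\ell,1)$, and so
\[
\Big\|\frac{\bm^\ell}{m_\ell}-\bd^\ell\Big\|\le\frac{2/25}{1/4-1/25}<\frac12 .
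\]
The update $\hat\bv^\ell\leftarrow\hat\bv^\ell+\rho_\ell\bm^\ell/m_\ell$, $\rho_\ell\leftarrow\rho_\ell/2$ thus preserves the invariant. In the present case $T=O(d)$ and $d>L$, so the total failure probability is at most $kTe^{-5d}=O(1/P)$. The cost is $O(NdT)$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

Let $K=M/(u_0\kappa)$, so that $K\ge k/\kappa$. Let $\zeta=c_0\sqrt\delta/K$, for a small absolute constant $c_0$. Define the Hermite tensor
\[
H_\bx(\ba,\bb,\bc)=\<\ba,\bx\>\<\bb,\bx\>\<\bc,\bx\>-\<\ba,\bb\>\<\bc,\bx\>-\<\ba,\bc\>\<\bb,\bx\>-\<\bb,\bc\>\<\ba,\bx\>.
\]
It satisfies $\E H_\bx(\ba,\bb,\bc)^2\le6\|\ba\|^2\|\bb\|^2\|\bc\|^2$. With $G\sim\normal(0,1)$, Gaussian integration by parts gives
\[
\E\{y\bx\}=\gamma_1\bm,\qquad\E\{yH_\bx\}=\gamma_3T,\qquad\bm=\textstyle\sum_\ell u_\ell\bw^\ell,\qquad T=\sum_\ell u_\ell(\bw^\ell)^{\otimes3},
\]
where $\gamma_1=\E f'(G)>0$ and $\gamma_3=\E f'''(G)=\mathrm{Cov}(f'(G),G^2)$. We have $\gamma_3<0$, because $f'$ is a strictly decreasing function of $G^2$. Every estimate below uses fresh samples. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

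\subsection{Dimensionality Reduction}

\begin{lemma}\label{lem:span}
With probability at least $0.98$, $C_\beta dK^C\zeta^{-3}$ samples yield a subspace $U$ with $\dim U\le3k^2$ and $\dist(\bw^\ell,U)\le\zeta$ for all $\ell$.
\end{lemma}

\begin{proof}
Put $\epsilon=\zeta u_0\kappa/(4K)$. We first estimate a slice $T(\ba,\cdot,\cdot)$, for a given unit vector $\ba$, with error $\epsilon/(2k)$ in operator norm. We have
\[
H_\bx(\ba,\cdot,\cdot)=\<\ba,\bx\>(\bx\bx^\top-\id)-\ba\bx^\top-\bx\ba^\top .
\]
Clip the factor $\<\ba,\bx\>$ to $[-b,b]$. By Cauchy--Schwarz, this changes the mean of $yH_\bx(\ba,\cdot,\cdot)$ by at most $CMe^{-b^2/4}$ in operator norm. So it suffices to take $b^2=C_\beta\log(2Mk/\epsilon)$. After clipping, the quadratic form at any unit vector is sub-exponential with parameter $CMb$. By Bernstein's inequality and a net of the sphere, $C_\beta d(Mbk/\epsilon)^2\le C_\beta dK^C\zeta^{-3}$ samples give the required accuracy with probability at least $1-e^{-10d}$.

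Estimate $\bm$ with error at most $u_0\kappa/4$, which by Markov's inequality takes $C_\beta dK^2$ samples for probability $0.99$. Let $U$ be the span of the estimate. Then repeat the following $k+1$ times. Choose an orthonormal basis of $U$, and let $F$ be the $d\times(d\dim U)$ matrix formed by the corresponding slices of $T$. Estimate these slices, obtaining $\hat F$. Replace $U$ by the span $U'$ of $U$ and the top $k$ left singular vectors of $\hat F$.

The dimension never exceeds $1+k(k+1)\le3k^2$. So we estimate at most $6k^3$ slices, and with probability at least $0.99$ we have $\|\hat F-F\|\le\epsilon$ in every round. Since $F$ has rank at most $k$, it follows that $\|(\id-\Pi_{U'})F\|\le2\epsilon$.

Call $\ell$ \emph{visible} in $U$ if $\|\Pi_U\bw^\ell\|\ge1/(2K)$, and let $S$ be the set of visible indices. Take $\ell\in S$ and $\ba=\Pi_U\bw^\ell/\|\Pi_U\bw^\ell\|$. By \eqref{eq:basic}, there is a vector $\bb$ of norm at most $1/\kappa$ with $\<\bb,\bw^\ell\>=1$ and $\<\bb,\bw^j\>=0$ for $j\ne\ell$. Then $T(\ba,\cdot,\bb)=u_\ell\|\Pi_U\bw^\ell\|\,\bw^\ell$ is the image under $F$ of a vector of norm at most $1/\kappa$. Hence
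\[
\dist(\bw^\ell,U')\le\frac{2\epsilon/\kappa}{u_0/(2K)}=\zeta\qquad(\ell\in S).
\]
Suppose $S\ne[k]$, and let $\bq=\sum_{\ell\notin S}u_\ell\bw^\ell=\bm-\sum_{\ell\in S}u_\ell\bw^\ell$. Then $\|\bq\|\ge u_0\kappa$, while $\dist(\bq,U')\le u_0\kappa/4+M\zeta\le u_0\kappa/2$. So $\|\Pi_{U'}\bq\|\ge u_0\kappa/2$. Since $\sum_\ell u_\ell\le M$, some $\ell\notin S$ is visible in $U'$. Visibility is never lost, so all indices are visible after $k$ rounds. The last round then gives the lemma.
\end{proof}

\subsection{Initial Estimates}

We use the following special case of Theorem~2.3 of \citet{BCMV14}, with its success probability raised by repetition.
\begin{quote}
Let $\bb_1,\dots,\bb_k\in\reals^m$ have norm at most one and form a matrix with smallest singular value at least $\sigma$. Suppose we are given $\sum_\ell\bb_\ell^{\otimes3}$ with entrywise error at most $\epsilon(\sigma/(2m))^C$, where $\epsilon<1$. Then a polynomial-time algorithm returns all the terms $\bb_\ell^{\otimes3}$, each with error at most $\epsilon$, with probability at least $0.99$.
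\end{quote}
The restriction of $T/M$ to $U$ has this form, with $\bb_\ell=(u_\ell/M)^{1/3}\Pi_U\bw^\ell$, $m\le3k^2$, and $\sigma\ge(u_0/M)^{1/3}(\kappa-\sqrt k\zeta)\ge1/(2K)$. Take $\epsilon=c\zeta/K$. By Chebyshev's inequality, $C_\beta K^C\zeta^{-2}$ samples estimate all the entries accurately enough with probability $0.99$.

For each returned term, take the top singular vector of its $m\times m^2$ flattening, and orient it so that the cubic form is positive there. Since $\|\bb_\ell\|^3\ge1/(8K)$, this unit vector $\hat\bw^\ell$ is within $\zeta$ of $\bb_\ell/\|\bb_\ell\|$. By \eqref{eq:normalize}, $\|\hat\bw^\ell-\bw^\ell\|\le3\zeta$. The number of samples used so far is at most
\[
C_\beta dK^C\delta^{-3/2}\le C_\beta\,(d\delta^{-2}+dK^{4C}),
\]
which is within the bound of the theorem.

\subsection{One-Step Correction}

Let $\Pi$ be the projection onto the span of the $\hat\bw^\ell$, and let $\Pi^\perp=\id-\Pi$. The matrix with columns $\hat\bw^\ell$ has smallest singular value at least $\kappa/2$. So its dual basis $\ba^1,\dots,\ba^k$ in that span satisfies $\|\ba^j\|\le2/\kappa$. Put $\lambda_j=\<\bw^j,\ba^j\>$. Then
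\[
|\lambda_j-1|\le6\zeta/\kappa\le1/4,\qquad|\<\bw^\ell,\ba^j\>|\le6\zeta/\kappa\quad(\ell\ne j),\qquad\|\Pi^\perp\bw^\ell\|\le3\zeta .
\]
We contract $T$ with two dual vectors inside the span, but with only one outside it:
\begin{align*}
\bq^j&\equiv\Pi\,T(\ba^j,\ba^j,\cdot)+\Pi^\perp T(\ba^j,\hat\bw^j,\cdot)\\
&=u_j\lambda_j^2\bw^j+u_j\lambda_j\big(\<\bw^j,\hat\bw^j\>-\lambda_j\big)\Pi^\perp\bw^j
+\sum_{\ell\ne j}u_\ell\<\bw^\ell,\ba^j\>\Big[\<\bw^\ell,\ba^j\>\Pi\bw^\ell+\<\bw^\ell,\hat\bw^j\>\Pi^\perp\bw^\ell\Big].
\end{align*}
Every term after the first contains two small factors. For small $c_0$, therefore,
\begin{align}
\|\bq^j-u_j\lambda_j^2\bw^j\|\le CM\zeta^2/\kappa^2\le u_0\delta/8.\label{eq:bias}
\end{align}

Estimate $\bq^j$ by the mean $\hat\bq^j$ of $n\ge k$ independent copies of
\[
Y=\gamma_3^{-1}\,y\,\big[\Pi H_\bx(\ba^j,\ba^j,\cdot)+\Pi^\perp H_\bx(\ba^j,\hat\bw^j,\cdot)\big].
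\]
Let $\Sigma$ be the covariance of $Y$, and let $V=\gamma_3^{-2}M^2(d\kappa^{-2}+k\kappa^{-4})$. For every $\bb$,
\[
\E\<Y,\bb\>^2\le C\gamma_3^{-2}M^2\big(\kappa^{-4}\|\Pi\bb\|^2+\kappa^{-2}\|\Pi^\perp\bb\|^2\big).
\]
Thus $\tr\Sigma\le CV$ and $\|\Sigma\|\le CV/k$, and so $\tr\Sigma^2\le CV^2/k$. Bounding $|y|$ by $M$ and using hypercontractivity for cubic polynomials gives $\E\|Y\|^4\le CV^2$. Hence $n\|\hat\bq^j-\bq^j\|^2$ has mean at most $CV$, and its variance is at most
\[
2\tr\Sigma^2+n^{-1}\E\|Y-\E Y\|^4\le CV^2/k .
\]
By Chebyshev's inequality and a union bound, $\max_j\|\hat\bq^j-\bq^j\|^2\le CV/n$ with probability at least $0.99$. For $n=C_\beta N(d\kappa^{-2}+k\kappa^{-4})\delta^{-2}$, each error is then at most $u_0\delta/8$. Since $u_j\lambda_j^2\ge u_0/2$, \eqref{eq:normalize} and \eqref{eq:bias} show that $\hat\bq^j/\|\hat\bq^j\|$ is within $\delta$ of $\bw^j$. The failure probabilities sum to less than $0.1$. \qed

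\section{Proofs of the Lower Bounds}

In all the instances below, $u_\ell=u_0$ for every $\ell$, and $y\in\{-M,M\}$ has mean $r(\bx)$. Since $|r|\le ku_0\le M/2$, the laws of $y$ at $\bx$ under two such regression functions satisfy
\begin{align}
\KL\le\chi^2=\frac{(r(\bx)-r'(\bx))^2}{M^2-r'(\bx)^2}\le\frac{4}{3M^2}\big(r(\bx)-r'(\bx)\big)^2.\label{eq:kl}
\end{align}
We use Fano's inequality in the following form. Suppose one of $J\ge2$ hypotheses can be identified with probability at least $0.9$. Then the largest divergence between two of the laws of the data is at least $0.9\log J-0.33\ge0.4\log J$.

\subsection{Proof of Theorem~\ref{thm:oraclelow}}

It suffices to prove the two terms separately.

\emph{The term $d\log(1/\delta)$.} Let $\bw^\ell=\be_\ell$ for $\ell\ge2$, and let $\bw^1$ range over the unit vectors within $1/2$ of $\be_1$. The smallest singular value is at least $1/2\ge\kappa$. This cap projects onto a $(d-1)$-dimensional ball of radius at least $0.48$. So it contains a $3\delta$-separated set of size at least $(0.16/\delta)^{d-1}\ge\delta^{-(d-1)/2}$. No list is $\delta$-accurate for two of the resulting instances. By \eqref{eq:kl} and the chain rule, any two laws of the transcript have divergence at most $16n/(3N)$. Fano's inequality gives $n\ge cNd\log(1/\delta)$.

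\emph{The term $1/\kappa$.} We hide two units that almost cancel. Let $\bw(\theta)=\be_1\cos\theta+\be_2\sin\theta$ and $J=\lceil1/(4\kappa)\rceil$. For $b\in\{0,1\}$ and $0\le i<J$, define instance $(b,i)$ by
\[
\bw^1=\bw(b+2\kappa i),\qquad\bw^2=-\bw(b+2\kappa(i+1)),\qquad\bw^\ell=\be_\ell\quad(\ell\ge3).
\]
Its smallest singular value is $\sqrt2\sin\kappa\ge\kappa$. Let $r_{b,i}$ be its regression function and $\prob_{b,i}$ the law of the transcript, including the output. Let $r_*$ and $\prob_*$ be the same objects with the first two units removed.

For every $\bx$, the function $\theta\mapsto f(\<\bw(\theta),\bx\>)$ takes values in $[-1,1]$ and has total variation at most $4$ over a period. Hence $\sum_i(r_{b,i}(\bx)-r_*(\bx))^2\le8u_0^2$. Let $\prob_b$ be the average of $\prob_{b,i}$ over $i$. Convexity, the chain rule under $\prob_*$, and \eqref{eq:kl} give
\[
\KL(\prob_*\|\prob_b)\le\frac1J\sum_i\KL(\prob_*\|\prob_{b,i})\le\frac{11n}{NJ}\le\frac{44\kappa n}{N}.
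\]
For $b=0$, the vector $\bw^1$ makes an angle of at least $1/2$ with every parameter vector of every instance with $b=1$. A $\delta$-accurate list therefore determines $b$. So $\prob_0$ and $\prob_1$ are at total variation distance at least $0.8$, and one of them is at distance at least $0.4$ from $\prob_*$. Pinsker's inequality gives $n\ge cN/\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:gausslow}}

\emph{The instances.} We rotate a small simplex in a way that preserves its low-order moments. Take orthonormal vectors $\be_0,\be_1,\dots,\be_k$, and let $\bp=(\be_1-\be_2)/\sqrt2$ and $\bs=\sum_{\ell\ge1}\be_\ell$. Let
\[
\mathcal E_1=\{\be_0,\bp,\bs\}^\perp,\qquad\mathcal E_2=\mathcal E_1\cap\linspan\{\be_1,\dots,\be_k\}.
\]
Their dimensions are $d-3\ge d/4$ and $k-2\ge k/3$. Let $\vartheta=\arcsin(8\delta/\kappa)\le0.17$. For a unit vector $\bv\in\mathcal E_1$, let $R_\bv$ be the rotation of the plane $\linspan\{\bp,\bv\}$ that sends $\bp$ to $\bp\cos\vartheta+\bv\sin\vartheta$. It fixes $\be_0$ and $\bs$. Define
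\[
\bw^\ell_\bv=\sqrt{1-\kappa^2}\,\be_0+\kappa R_\bv\be_\ell\qquad(\ell\in[k]),
\]
and let $r_\bv$ be the regression function. The Gram matrix is $(1-\kappa^2)\one\one^\top+\kappa^2\id$, so the smallest singular value is $\kappa$.

Suppose $\|\bv-\bv'\|\ge1/2$. Then $\bw^1_\bv-\bw^2_\bv$ and $\bw^1_{\bv'}-\bw^2_{\bv'}$ differ by $\sqrt2\,\kappa\sin\vartheta\,\|\bv-\bv'\|>4\delta$. So $\|\bw^\ell_\bv-\bw^\ell_{\bv'}\|>2\delta$ for $\ell=1$ or $\ell=2$. For $\ell\ne j$ we also have $\|\bw^\ell_\bv-\bw^j_{\bv'}\|\ge\kappa(\sqrt2-2\vartheta)>2\delta$. Thus no list is $\delta$-accurate for both instances.

\emph{Distance between the regression functions.} Let $\Gamma(t)=\E f(G)f(G')$, where $G,G'$ are standard Gaussians with correlation $t$. Then $\Gamma^{(j)}(t)=\E f^{(j)}(G)f^{(j)}(G')$. So the function $\phi(t)=\Gamma(1-\kappa^2+\kappa^2t)$ satisfies $|\phi''|\le C_\beta\kappa^4$ and $|\phi'''|\le C_\beta\kappa^6$ on $[-1,1]$. Put $O_{ij}=\<R_\bv\be_i,R_{\bv'}\be_j\>$ for $i,j\in[k]$. Then
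\begin{align}
\E(r_\bv-r_{\bv'})^2=2u_0^2\textstyle\sum_{i,j}\big[\phi(\id_{ij})-\phi(O_{ij})\big].\label{eq:l2}
\end{align}
Let $\Delta=2\sum_i(1-O_{ii})$. We have $\Delta\le\|R_\bv-R_{\bv'}\|_F^2\le8\vartheta^2\le C\delta^2/\kappa^2$. The rows of $O$ have norm at most one, so $\sum_{i\ne j}O_{ij}^2\le\sum_i(1-O_{ii}^2)\le\Delta$.

Both rotations fix $\bs$, so $\sum_{i,j}O_{ij}=k$. Therefore \eqref{eq:l2} is unchanged if an affine function is subtracted from $\phi$. Subtract the tangent at zero. The remainder $\psi$ satisfies $|\psi(t)|\le C_\beta\kappa^4t^2$ and $|\psi(1)-\psi(t)|\le C_\beta\kappa^4(1-t)$. Hence
\[
\E(r_\bv-r_{\bv'})^2\le C_\beta u_0^2\kappa^4\Delta\le C_\beta u_0^2\kappa^2\delta^2\qquad(\bv,\bv'\in\mathcal E_1).
\]
If $\bv,\bv'\in\mathcal E_2$, then $O$ is orthogonal, so also $\sum_{i,j}O_{ij}^2=k$. We may now subtract any quadratic from $\phi$. Subtract the one that matches $\phi(0)$, $\phi'(0)$ and $\phi(1)$. By the Hermite interpolation formula, the remainder satisfies $|\psi(t)|\le C_\beta\kappa^6t^2(1-t)$. Hence
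\[
\E(r_\bv-r_{\bv'})^2\le C_\beta u_0^2\kappa^6\Delta\le C_\beta u_0^2\kappa^4\delta^2\qquad(\bv,\bv'\in\mathcal E_2).
\]

\emph{Conclusion.} On the unit sphere of $\reals^m$, a cap of chordal radius $1/2$ has measure at most $e^{-m/3}$. So the sphere has a $\frac12$-separated subset of size at least $\max\{2,e^{m/3}\}$. Apply \eqref{eq:kl} and Fano's inequality to such a subset of $\mathcal E_1$, and then to one of $\mathcal E_2$. This gives $n\ge c_\beta Nd/(\kappa^2\delta^2)$ and $n\ge c_\beta Nk/(\kappa^4\delta^2)$, and the theorem follows. \qed

\end{document}
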